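# Conductance Guarantees for k-Way Clustering, With and Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-way partitioning problem asks for a partition of all vertices of a graph into $k$ blocks whose largest conductance is as small as possible. Denote the optimum by $\hat\rho$. Kolev and Mehlhorn (ESA, 2016) proved that spectral clustering approximates an optimal partition when the $(k+1)$-th eigenvalue $\lambda_{k+1}$ of the normalized Laplacian is much larger than $\hat\rho$. Their conductance bound, like its later refinements, has an additive error that amounts to an approximation factor of at least $1/\lambda_{k+1}$.

We obtain the factor $O(\min\{1/\lambda_{k+1},\sqrt{\log k/\lambda_{k+1}}\})$ in randomized polynomial time, using minimum cuts and semidefinite programs in addition to eigenvectors. The algorithm returns exactly $k$ blocks and needs no gap assumption. If $\lambda_{k+1}/\hat\rho$ exceeds an absolute constant, the same factor can be achieved while recovering every optimal block up to a fraction $O(\hat\rho/\lambda_{k+1})$ of its volume. Under the Small-Set Expansion Hypothesis, and with parallel edges and loops allowed, the factor is optimal up to a constant whenever it is at most $k$. This remains so for every constant lower bound on the gap.

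## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and degrees $d_u\ge1$. Parallel edges and loops are allowed, and a loop adds one to the degree. A set $S\subseteq V$ has volume $\mu(S)=\sum_{u\in S}d_u$ and conductance $\phi(S)=\partial S/\mu(S)$, where $\partial S$ is the number of edges leaving $S$. For $2\le k<n$, the order $k$ partition constant is

$$\hat\rho\triangleq\min_{\text{partition }(P_1,\dots,P_k)\text{ of }V}\Phi(P_1,\dots,P_k),\qquad \Phi(P_1,\dots,P_k)=\max_{i\in[1:k]}\phi(P_i),$$

where all blocks are nonempty. If $\hat\rho=0$, the connected components solve the problem. We therefore assume $\hat\rho>0$, and then $\hat\rho\ge1/\mu(V)$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian, with orthonormal eigenvectors $f_1,\dots,f_n$. Spectral clustering runs $k$-means on the multiset $\mathcal X_V$ that has $d_u$ copies of $F(u)=d_u^{-1/2}(f_1(u),\dots,f_k(u))$ for each vertex $u$. Its analyses use the gap parameters

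$$\Upsilon\triangleq\lambda_{k+1}/\hat\rho\qquad\text{and}\qquad\Psi\triangleq\lambda_{k+1}/\hat\rho_{\rm avr},$$

where $\hat\rho_{\rm avr}$ is the least average conductance of an optimal partition. They satisfy $\Psi/k\le\Upsilon\le\Psi$. Improving on Peng, Sun and Zanetti [17], Kolev and Mehlhorn proved the following.

▶ **Theorem 1.1** ([8, Theorem 1.2(a)]). *Let $k\ge3$ and $\delta=20^4k^3/\Psi\le1/2$, and let $(P_1,\dots,P_k)$ achieve $\hat\rho_{\rm avr}$. After renumbering, the output $(A_1,\dots,A_k)$ of an $\alpha$-approximate $k$-means algorithm on $\mathcal X_V$ satisfies*

1. $\mu(A_i\triangle P_i)\le\frac{\alpha\delta}{10^3k}\,\mu(P_i)$, *and*
2. $\phi(A_i)\le\big(1+\frac{2\alpha\delta}{10^3k}\big)\phi(P_i)+\frac{2\alpha\delta}{10^3k}$.

Under further assumptions they obtained such guarantees in time $O(|E|(k^2+\ln n/\lambda_{k+1}))$. Mizutani [16] weakened the assumption to $\Psi=\Omega(\alpha k)$. Macgregor and Sun [14] bounded the total error under a constant gap, for blocks of nearly equal volume. Sinop [21] recovered every block under a constant gap, using a different rounding procedure. A conductance bound derived from these results has to count every edge at a misplaced vertex as cut. The resulting additive term is at least of order $1/\Upsilon=\hat\rho/\lambda_{k+1}$.

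A second line of work makes no gap assumption. Kwok et al. [9] find $k$ disjoint sets of conductance $\mathrm{poly}(k)\lambda_k/\sqrt{\lambda_{k+1}}$, and Li [11] obtains $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. Such sets need not cover $V$, and completing them to a partition can cost a factor of order $k$. Louis and Makarychev [12] find a partition of conductance $O_\varepsilon(\sqrt{\hat\rho\log k})$, but it has only $(1-\varepsilon)k$ blocks.

### Our Results

We replace the additive conductance bound by a stronger multiplicative one, remove its gap assumption, and prove a matching hardness result. Define

$$\kappa(k,\lambda)\triangleq\min\Big\{\frac1\lambda,\ \sqrt{\frac{\ln k}{\lambda}}\Big\}.$$

Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and polynomial time means polynomial in $\mu(V)$. A problem is *SSE-hard* if it is NP-hard under the Small-Set Expansion Hypothesis [18].

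▶ **Theorem 1.2** (Main Theorem). *There are absolute constants $\Upsilon_0,c>0$ such that the following holds.*

**(a)** *(Every Graph) A randomized polynomial-time algorithm returns, with high probability, a $k$-way partition $(A_1,\dots,A_k)$ of $V$ with*
$$\Phi(A_1,\dots,A_k)=O\big(\kappa(k,\lambda_{k+1}+\hat\rho)\big)\cdot\hat\rho .$$

**(b)** *(Well-Clustered Graphs) Let $\Upsilon\ge\Upsilon_0$. A randomized polynomial-time algorithm returns, with high probability, a $k$-way partition $(A_1,\dots,A_k)$ of $V$ such that for every optimal partition $(P_1,\dots,P_k)$, after renumbering, and every $i\in[1:k]$,*

1. $\mu(A_i\triangle P_i)=O(1/\Upsilon)\cdot\mu(P_i)$, *and*
2. $\phi(A_i)=O(\kappa(k,\lambda_{k+1}))\cdot\hat\rho$.

*If statement 1 is not required, the factor in statement 2 can be made $O(\min\{k,\kappa(k,\lambda_{k+1})\})$.*

**(c)** *(Hardness) Fix $k\ge2$, $\lambda>0$ and $\Upsilon_1\ge1$ such that $c\min\{k,\kappa(k,\lambda)\}>1$. Approximating $\hat\rho$ within the factor $c\min\{k,\kappa(k,\lambda)\}$ is SSE-hard on graphs (with parallel edges and loops) that satisfy $\lambda_{k+1}\ge\lambda$ and $\Upsilon\ge\Upsilon_1$.*

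**Table 1.** Guarantees for partitions into exactly $k$ blocks, for constant $\alpha$. The conductance entry for [21] is the one implied by its volume bound.

| | Gap assumption | Relative volume error | Bound on $\phi(A_i)$ |
|---|---|---|---|
| Kolev, Mehlhorn [8] | $\Psi=\Omega(k^3)$ | $O(k^2/\Psi)$ | $\phi(P_i)+O(k^2/\Psi)$ |
| Mizutani [16] | $\Psi=\Omega(k)$ | $O(k/\Psi)$ | $\phi(P_i)+O(k/\Psi)$ |
| Sinop [21] | $\Upsilon=\Omega(1)$ | $O(\Upsilon^{-1/2})$ | $\phi(P_i)+O(\Upsilon^{-1/2})$ |
| Theorem 1.2(b) | $\Upsilon=\Omega(1)$ | $O(1/\Upsilon)$ | $O(\min\{1,\sqrt{\lambda_{k+1}\ln k}\}/\Upsilon)$ |
| Theorem 1.2(a) | none | not claimed | $O(\min\{1,\sqrt{\lambda_{k+1}\ln k}\}/\Upsilon)$ |

Under the hypothesis, parts (b) and (c) determine the best approximation factor on well-clustered graphs up to a constant: it is $\min\{k,\kappa(k,\lambda_{k+1})\}$. On general graphs, part (a) is optimal as a function of $k$ and $\lambda_{k+1}$ whenever $\kappa\le k$. Part (a) also gives the bound $O(\sqrt{\hat\rho\log k})$ of [12] with no loss in the number of blocks.

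We do not improve the running time of [8]. Our polynomials and constants are large, and our algorithms go beyond $k$-means.

Some step beyond $k$-means is necessary. Take $K_{k,k}$ and add $B\gg k^2$ loops at each left vertex. Then $\lambda_{k+1}\ge1$, and a perfect matching shows $\hat\rho\le2k/B$. All right vertices have the same image under $F$. A $k$-way partition that keeps them together has $\Phi\ge k(k-1)/(B+k+k^2)$. It thus loses a factor $\Omega(k)$, whereas Theorem 1.2 loses a constant.

## 2 Highlights of the Technical Contribution

### 2.1 Notation

For disjoint sets $S,T$, let $e(S,T)$ be the number of edges between them. The boundary $\partial$ is subadditive and satisfies

$$\partial(S\setminus T)+\partial(T\setminus S)\le\partial S+\partial T.\tag{1}$$

For $f:V\to\mathbb R$, put $\|f\|^2=\sum_ud_uf(u)^2$ and $\mathcal E(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2$. For vertex weights $p$, put $p(f)=\sum_up_uf(u)$ and $p(S)=p(1_S)$. Given a parameter $\eta>0$, we measure sets and functions by

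$$g(S)\triangleq\mu(S)+\partial S/\eta\qquad\text{and}\qquad N(f)\triangleq\|f\|^2+\mathcal E(f)/\eta^2 .$$

To *guess* a parameter is to try all of its polynomially many values. A run is stopped once it exceeds twice the expected time bound that holds for a correct guess, and runs are repeated to reduce the failure probability. As is customary, we ignore rounding errors in eigenvectors, random samples and solutions of semidefinite programs.

### 2.2 Level Sets and Stable Sets – Structural Results

For $a,b\ge0$ we have $|a(u)b(u)-a(v)b(v)|\le a(u)|b(u)-b(v)|+b(v)|a(u)-a(v)|$. By Cauchy–Schwarz,

$$\sum_{\{u,v\}\in E}|a(u)b(u)-a(v)b(v)|\le\|a\|\sqrt{\mathcal E(b)}+\|b\|\sqrt{\mathcal E(a)}.\tag{2}$$

▶ **Lemma 2.1.** *Let $a,b\ge0$ satisfy $N(a),N(b)\le M$, and let $t>0$. A sweep finds a set $X$ with $\{ab\ge t\}\subseteq X\subseteq\{ab>t/2\}$ and $g(X)\le6M/t$.*

*Proof.* Let $X=\{ab>\theta\}$ for $\theta$ uniform in $(t/2,t)$. Its expected volume is at most $2\|a\|\|b\|/t\le2M/t$. By (2), its expected boundary is at most $4\eta M/t$. ◀

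A set $S$ is *$\tau$-stable* if $e(X,V\setminus S)\le e(X,S\setminus X)+\tau\mu(X)$ for all $X\subseteq S$. We take this notion and the construction in statement 3 below from Li [11], who credits a manuscript of Lau.

▶ **Lemma 2.2.**

1. *If $S$ is $\tau$-stable and $X\subseteq S$, then $\partial X\le2e(X,S\setminus X)+\tau\mu(X)$. In particular, $\partial S\le\tau\mu(S)$.*
2. *If $U$ is a union of disjoint $\tau$-stable sets, then $\partial(X\setminus U)\le\partial X+\tau\mu(X\cap U)$ for all $X\subseteq V$.*
3. *Given $B\subseteq V$, one minimum cut yields a $\tau$-stable set $\mathrm{St}_\tau(B)\subseteq B$. Its volume is at least $\mu(X)/2$ for every $X\subseteq B$ with $\partial X\le\tau\mu(X)/2$.*

*Proof.* Statement 1 is immediate. For statement 2, an edge leaving $X\setminus U$ ends in $V\setminus X$, or in $X\cap S$ for one of the stable sets $S$. Hence

$$\partial(X\setminus U)\le e(X\setminus U,V\setminus X)+\sum_S\big(e(X\cap S,S\setminus X)+\tau\mu(X\cap S)\big).$$

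The edges counted on the right are distinct and leave $X$.

For statement 3, let $S=\mathrm{St}_\tau(B)$ minimize $\partial S-\tau\mu(S)$ over $S\subseteq B$. Comparing $S$ with its subsets gives stability. Comparing it with $X$ gives $-\tau\mu(S)\le-\tau\mu(X)/2$. ◀

### 2.3 Partitioning With Budgets – Algorithmic Results

Our basic subroutine adapts the spectral profile rounding of Raghavendra, Steurer and Tetali [19]. As in Bansal et al. [3], it works with a second measure $p$.

▶ **Lemma 2.3.** *Let $R\subseteq V$, and let $p\ge0$ be weights on $R$ with $p(R)\le1$. Let $M,\sigma>0$, $r\ge1$, $t\in[1/(4r),1]$ and $\eta=\sqrt{\sigma\ln4r}$. There is a procedure, with expected time polynomial in $\mu(V)$ and $r$, that either declines or returns a function $f\ge0$ and a set $S$ with*

$$\operatorname{supp}f\subseteq S\subseteq R,\qquad N(f)=O(M),\qquad g(S)=O(M),\qquad p(f^2)\ge8t.$$

*It does not decline if some $Q\subseteq R$ satisfies $\mu(Q)\le M$, $\partial Q\le\sigma M$ and $t\le p(Q)\le4t$.*

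Both of our algorithms first find $k$ disjoint sets of small conductance and then distribute the remaining vertices. A set can only absorb boundary in proportion to its volume, and these volumes may be very different. The next theorem handles this.

▶ **Theorem 2.4** (All Budgets Can Be Met). *Let $R\subseteq V$, $\sigma>0$ and $M_1,\dots,M_k>0$. Suppose $R$ has a partition into possibly empty sets $Q_1,\dots,Q_k$ with $\mu(Q_i)\le M_i$ and $\partial Q_i\le\sigma M_i$. Then in expected time polynomial in $\mu(V)$, $k$ and $\max_iM_i$, one can partition $R$ into possibly empty sets $Q'_1,\dots,Q'_k$ with*

$$\mu(Q_i')=O(M_i)\qquad\text{and}\qquad\partial Q_i'=O\big(\sqrt{\sigma\ln4k}\big)\cdot M_i\qquad\text{for all }i\in[1:k].$$

The outline of the proof (cover by multiplicative weights, round, repair, merge) is that of Bansal et al. [3], who treat equal budgets with a loss of $O(\sqrt{\log n\log k})$. Unequal sizes were studied in [15] for the total cut. Our new step is Lemma 4.2, which serves all scales of budgets simultaneously at a constant loss.

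▶ **Theorem 2.5** (Exactly $k$ Blocks). *For every graph, a randomized polynomial-time algorithm returns, with high probability, a $k$-way partition of $V$ with $\Phi=O(\sqrt{\hat\rho\ln k})$.*

Section 3 derives parts (a) and (b) of Theorem 1.2 from these results. Section 4 proves Lemma 2.3 and Theorem 2.4, Section 5 proves Theorem 2.5, and Section 6 proves part (c).

## 3 The Proof of Parts (a) and (b) of Theorem 1.2

Fix an optimal partition $(P_1,\dots,P_k)$, and write $\mu_i=\mu(P_i)$ and $\lambda=\lambda_{k+1}$. With respect to $\|\cdot\|$, let $\Pi$ be the orthogonal projection onto the span of the coordinates of $F$. Let $\Pi_P$ be the one onto the span of the indicators $1_{P_i}$.

Every $f$ satisfies $\|(I-\Pi)f\|^2\le\mathcal E(f)/\lambda$. If $f=\sum_ia_i1_{P_i}$, then $\mathcal E(f)\le2\sum_ia_i^2\partial P_i\le2\hat\rho\|f\|^2$. The two projections have equal rank, so

$$\|\Pi-\Pi_P\|^2=\|(I-\Pi)\Pi_P\|^2\le2/\Upsilon.\tag{3}$$

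▶ **Lemma 3.1** (Seeds). *If $\Upsilon\ge\Upsilon_0$, one can compute in polynomial time disjoint sets $Z_1,\dots,Z_k$ such that, after renumbering, $\mu(Z_i\triangle P_i)\le\mu_i/100$ for all $i$.*

*Proof.* Sinop [21, Theorem 3.2] gives a polynomial-time algorithm with the following guarantee. Its input is a matrix $Y$ with $k$ orthonormal rows. Suppose $P_1',\dots,P_k'$ are disjoint nonempty sets of columns, and the projection $\Pi'$ onto the span of their indicators satisfies $\|Y(I-\Pi')\|_2^2\le\varepsilon$. Then the algorithm returns disjoint sets $T_i$ such that, after renumbering,

$$|T_i\cap P_i'|^2\ge(1-O(\sqrt\varepsilon))\,|T_i|\,|P_i'|.$$

Let the columns of $Y$ be the points of $\mathcal X_V$, and let $P_i'$ consist of the copies of the vertices of $P_i$. By (3) we may take $\varepsilon=2/\Upsilon$. Hence $|T_i\triangle P_i'|\le\mu_i/200$ if $\Upsilon_0$ is large. Let $Z_i$ contain the vertices with more than half of their copies in $T_i$. Each vertex of $Z_i\triangle P_i$ has at least half of its copies in $T_i\triangle P_i'$, and the claim follows. ◀

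The rest of the proof works with any such seeds. In particular, it applies to the output of $k$-means whenever Theorem 1.1 or [16] bounds the relative error by $1/100$.

We improve the seeds by minimum cuts, in the manner of Andersen and Lang [1]. Put $z_i=\mu(Z_i)\in[0.99\mu_i,1.01\mu_i]$. For a parameter $\rho>0$, let the *core* $C_i$ be an inclusion-minimal minimizer of

$$h_i(S)\triangleq\partial S+100\rho\,\mu(S\triangle Z_i).$$

Call $\rho$ *admissible* if $h_i(C_i)\le3\rho z_i$ for all $i$. Every $\rho\ge\hat\rho$ is admissible, since then $h_i(P_i)\le2\rho\mu_i$.

▶ **Lemma 3.2.** *The cores are disjoint and $100\rho$-stable. If $\rho\le2\hat\rho$ is admissible, then $\mu(C_i\triangle P_i)\le\min\{1/20,\,33/\Upsilon\}\cdot\mu_i$.*

*Proof.* Stability follows from $h_i(C_i)\le h_i(C_i\setminus X)$. For disjointness we argue as for isolating cuts [6]. A vertex lies in at most one seed, so for $i\ne j$, (1) gives

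$$h_i(C_i\setminus C_j)+h_j(C_j\setminus C_i)\le h_i(C_i)+h_j(C_j).$$

Thus $C_i\setminus C_j$ also minimizes $h_i$, and by minimality it equals $C_i$.

Admissibility gives $\mu(C_i\triangle Z_i)\le0.03z_i$, and hence $\mu(C_i\triangle P_i)\le\mu_i/20$. So $C_i$ contains more than half of the volume of $P_i$. By disjointness it contains less than half of every other block. Therefore

$$\frac{\mu(C_i\triangle P_i)}2\le\sum_j\frac{\mu(P_j\cap C_i)\,\mu(P_j\setminus C_i)}{\mu_j}=\|(I-\Pi_P)1_{C_i}\|^2\le\frac{2\,\partial C_i}{\lambda}+\frac{4\mu(C_i)}{\Upsilon},$$

where the last step uses (3). Substitute $\partial C_i\le6.06\hat\rho\mu_i$ and $\mu(C_i)\le1.05\mu_i$. ◀

**Proof of part (b).** Try $\rho=2^s/\mu(V)$ for $s=0,1,\dots,\lceil\log_2\mu(V)\rceil$, in increasing order. If $\rho$ is admissible, apply Theorem 2.4 with

$$R=V\setminus\bigcup_jC_j,\qquad\sigma=\lambda,\qquad M_i=110\rho z_i/\lambda.$$

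Stop as soon as the output satisfies the conclusion of Theorem 2.4, and return $A_i=C_i\cup Q_i'$.

Consider a value $\rho\in[\hat\rho,2\hat\rho]$, and let $Q_i=P_i\cap R$. Lemma 3.2 gives $\mu(Q_i)\le33\mu_i/\Upsilon\le M_i$. Lemma 2.2(2) gives $\partial Q_i\le101\rho\mu_i\le\lambda M_i$. So with high probability the algorithm stops at some $\rho\le2\hat\rho$.

For such a $\rho$ we have $M_i=O(\mu_i/\Upsilon)$, and statement 1 follows from Lemma 3.2. Moreover, $\mu(A_i)\ge0.95\mu_i$ and $\partial Q_i'\le\mu(Q_i')$. Hence

$$\phi(A_i)\le\frac{\partial C_i+\partial Q_i'}{0.95\mu_i}=O\Big(\hat\rho+\frac{\min\{1,\sqrt{\lambda\ln 4k}\}}{\Upsilon}\Big)=O(\kappa(k,\lambda))\cdot\hat\rho,$$

because $\lambda\le2$ implies $\kappa(k,\lambda)\ge1/2$.

Alternatively, add all of $R$ to the core with the largest $z_i$. This block has boundary at most $\sum_{j\ne i}\partial C_j\le3k\rho z_i$, so this partition has $\Phi=O(k\hat\rho)$. The better of the two partitions proves the last claim of (b). ◀

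**Proof of part (a).** Run the algorithm above and that of Theorem 2.5, and return the better $k$-way partition. If $\Upsilon\ge\Upsilon_0$, part (b) applies. Otherwise $\lambda+\hat\rho=\Theta(\hat\rho)$, and the claim reads $\Phi=O(\min\{1,\sqrt{\hat\rho\ln k}\})$. This follows from Theorem 2.5 and $\Phi\le1$. ◀

## 4 All Budgets Can Be Met

### 4.1 Proof of Lemma 2.3

We look for vectors $\vec u$, $u\in V$, that vanish outside $R$ and satisfy

$$\sum_ud_u|\vec u|^2\le M,\quad\sum_{\{u,v\}\in E}|\vec u-\vec v|^2\le\sigma M,\quad\sum_up_u|\vec u|^2=t,\quad\sum_{u,v}p_up_v|\langle\vec u,\vec v\rangle|\le4t^2.$$

This is a semidefinite program, and we decline if it is infeasible. A set $Q$ as in the lemma gives the solution $\vec u=\sqrt{t/p(Q)}\,1_Q(u)$.

Let $\ell=\ln4r$, and let $\gamma$ be a standard Gaussian vector. Put

$$\psi(u)=|\vec u|\exp\big(\sqrt\ell\,\langle\gamma,\vec u\rangle/|\vec u|-\ell\big),$$

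with $\psi(u)=0$ if $\vec u=0$. If $c_{uv}$ is the cosine of the angle between $\vec u$ and $\vec v$, then

$$\mathbb E\,\psi(u)\psi(v)=|\vec u||\vec v|e^{-\ell(1-c_{uv})}\qquad\text{and}\qquad\mathbb E\,\psi(u)^4=e^{4\ell}|\vec u|^4.$$

In particular, $\mathbb E\,\psi(u)^2=|\vec u|^2$ and

$$\mathbb E(\psi(u)-\psi(v))^2\le(|\vec u|-|\vec v|)^2+2\ell|\vec u||\vec v|(1-c_{uv})\le\ell|\vec u-\vec v|^2 .$$

Thus $\mathbb E\,N(\psi)\le2M$. Convexity and monotonicity give $e^{-\ell(1-x)}\le e^{-\ell}+|x|\le t+|x|$ on $[-1,1]$. Consequently,

$$\mathbb E\,p(\psi)^2\le t\Big(\sum_up_u|\vec u|\Big)^2+4t^2\le5t^2.$$

Let $\xi=p(\psi^2)/t$ and $\zeta=N(\psi)/M+p(\psi)^2/t^2$. Then $\mathbb E\xi=1$ and $\mathbb E\zeta\le7$, so $\mathbb E[\xi\cdot1_{\zeta<14\xi}]\ge1/2$. Minkowski's inequality gives $\mathbb E\xi^2\le(4r)^4$. By Cauchy–Schwarz, the event $\zeta<14\xi$ has probability at least $(4r)^{-4}/4$.

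Sample until this event occurs, and rescale $\psi$ so that $\xi=1$. Both $\xi$ and $\zeta$ are homogeneous of degree two, so now $p(\psi^2)=t$, $N(\psi)\le14M$ and $p(\psi)\le4t$. Put $f=4\max\{\psi-1/16,0\}$. Then $N(f)=O(M)$, and $f^2\ge16\psi^2-2\psi$ gives $p(f^2)\ge8t$. Lemma 2.1, with $a=b=\psi$ and threshold $1/256$, yields $S$. ◀

### 4.2 Proof of Theorem 2.4

Assume $R\neq\emptyset$ and $M_1\ge\dots\ge M_k$, and let $\eta=\sqrt{\sigma\ln4k}$. We have to achieve $g(Q_i')=O(M_i)$. We first cover $R$ by functions.

▶ **Lemma 4.1.** *One can compute a family $\mathcal F$ of nonnegative functions, each with a label in $[1:k]$ and a hull $S_f$ satisfying $\operatorname{supp}f\subseteq S_f\subseteq R$, such that*

1. $\sum_{f\in\mathcal F}f(u)^2\ge1$ *for all $u\in R$, and*
2. *the functions with label $i$ satisfy $g(S_f)=O(M_i)$ and $\sum_fN(f)=O(M_i)$.*

*Proof.* Let $p$ be a probability vector on $R$. For each $i$, call Lemma 2.3 with $M=M_i$, $r=k$, and every power of two $t\in[1/(4k),1]$. Let $f^{(i)}$ be the output for the largest $t$ that is not declined, or $0$ if there is none. If $p(Q_i)\ge1/(2k)$, this $t$ is at least $p(Q_i)/2$. Such sets $Q_i$ have total weight at least $1/2$. Hence $H=\sum_i(f^{(i)})^2$ satisfies $p(H)\ge2$. Also $H\le\omega$ pointwise for some $\omega=O(kM_1)$, because $d_u\ge1$.

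Repeat this for $L=\lceil5\omega\ln n\rceil$ rounds. In round $s$, take $p_u$ proportional to the weight $\exp(-\sum_{s'<s}H_{s'}(u)/\omega)$. Since $e^{-x}\le1-0.6x$ on $[0,1]$, each round multiplies the total weight by at most $e^{-1.2/\omega}$. So for every $u\in R$,

$$\frac1L\sum_sH_s(u)\ge1.2-\frac{\omega\ln n}L\ge1.$$

Let $\mathcal F$ consist of the nonzero functions $f^{(i)}/\sqrt L$ from all rounds, with label $i$ and with the returned sets as hulls. ◀

Put $W_i=M_1+\dots+M_i$ and $w_j=2^jM_1$. Label $i$ has *level* $j\ge0$ if $w_j\le W_i<2w_j$. The budgets of level $j$ sum to less than $2w_j$. Hence the family $\mathcal F_j$ of functions whose label has level $j$ satisfies

$$\sum_{f\in\mathcal F_j}N(f)=O(w_j).\tag{4}$$

Let $x_j=\sum_{f\in\mathcal F_j}f^2$. There can be about $\log k$ levels, and a vertex may be covered only slightly by each of them. The next lemma nevertheless assigns vertices to levels at a constant loss.

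▶ **Lemma 4.2.** *One can compute sets $X_j\subseteq\{x_j>0\}$ that cover $R$ and satisfy*

$$g(X_j)=O(w_j)\qquad\text{and}\qquad\sum_{u\in X_j}\frac{d_u}{x_j(u)}=O(w_j).$$

*Proof.* Define $y_j=\sum_{l\le j}(3/2)^{j-l}x_l$. Both $\sqrt{x_j}$ and $\sqrt{y_j}$ are Euclidean norms of vector-valued functions, and taking the norm does not increase $\mathcal E$. Since $\sum_{l\le j}(3/2)^{j-l}w_l\le4w_j$, (4) gives $N(\sqrt{x_j}),N(\sqrt{y_j})=O(w_j)$. Lemma 2.1 with threshold $1/4$ yields $X_j$ with $g(X_j)=O(w_j)$ and

$$\{x_jy_j\ge1/16\}\subseteq X_j\subseteq\{x_jy_j>1/64\}.$$

The second inclusion gives $\sum_{u\in X_j}d_u/x_j(u)\le64\sum_ud_uy_j(u)=O(w_j)$.

Suppose $u\in R$ lies in no $X_j$. Let $h$ be the first level with $y_h(u)\ge1/2$; it exists because $\sum_jx_j(u)\ge1$. Then $\sum_{l<h}x_l(u)<1/2$. For $l\ge h$ we have $y_l(u)\ge(3/2)^{l-h}/2$, and so $x_l(u)<(2/3)^{l-h}/8$. Altogether $\sum_lx_l(u)<1/2+3/8<1$, a contradiction. ◀

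▶ **Lemma 4.3.** *One can partition each $X_j$ into cells $T_f\subseteq S_f$, $f\in\mathcal F_j$, with $\sum_fg(T_f)=O(w_j)$.*

*Proof.* We use exponential clocks [4]. Draw independent standard exponential variables $\chi_f$, and assign $u\in X_j$ to the $f$ that minimizes $\chi_f/f(u)^2$.

Fix $u,v\in X_j$, and let $a_f\le b_f$ be the two numbers $f(u)^2,f(v)^2$. Both vertices choose $f$ if $\chi_f/a_f<\chi_{f'}/b_{f'}$ for all $f'\ne f$. This event has probability at least $a_f/\sum_{f'}b_{f'}$. So $u$ and $v$ are separated with probability at most

$$\frac{\sum_f|f(u)^2-f(v)^2|}{\max\{x_j(u),x_j(v)\}}\le\frac{2}{\sqrt{x_j(u)}}\Big(\sum_f(f(u)-f(v))^2\Big)^{1/2}.$$

By Cauchy–Schwarz, (4) and Lemma 4.2, the expected number of separated edges inside $X_j$ is at most

$$2\Big(\sum_{u\in X_j}\frac{d_u}{x_j(u)}\Big)^{1/2}\Big(\sum_{f\in\mathcal F_j}\mathcal E(f)\Big)^{1/2}=O(\eta w_j).$$

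For each level separately, resample until the number is at most twice this bound. Finally, $\sum_fg(T_f)$ exceeds $g(X_j)$ by $2/\eta$ per separated edge. ◀

Fix an absolute constant $a$ such that $g(S_f)\le aM_i$ for label $i$, and $\sum_{f\in\mathcal F_j}g(T_f)\le aw_j$ for all $j$. The proof ends with three steps.

*Repairing.* While a cell $T_f$ with label $i$ has $g(T_f)>3aM_i$, replace it by $S_f$ and delete $S_f$ from the other cells of its level. The cells of a level remain disjoint and inside their hulls, and their union does not shrink. The other cells gain boundary at most $\partial S_f$ in total. So the sum of $g$ over the level drops by at least $g(T_f)-2aM_i>g(T_f)/3\ge1/3$. The process therefore ends after polynomially many steps.

*Merging.* Take the cells in order of increasing label and place them into bins $1,2,\dots$. Close bin $b$ once the sum of $g$ over its cells reaches $2aM_b$. If label $i$ has level $j$, the cells with labels at most $i$ have total less than $2aw_j\le2aW_i$. They cannot close all of the first $i$ bins. So a cell with label $i$ enters a bin $b\le i$, and it has $g\le3aM_b$. The union $B_b$ of the cells in bin $b$ thus has $g(B_b)\le5aM_b$, and $B_1,\dots,B_k$ cover $R$.

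*Uncrossing* (as in [23]). If two of these sets meet, then by (1) their intersection can be removed from one of them without increasing its boundary. Doing this once for each pair gives the required partition of $R$. ◀

## 5 Exactly k Blocks Without a Gap

Guess $\rho\in[\hat\rho,2\hat\rho]$. Consider a partition $(P_1,\dots,P_{k'})$ of $V$ with $\Phi\le\rho$ and volumes $\mu_i$. Let $s_i$ be the least power of two that is at least $\mu_i$. An *$r$-locator* for this partition is a family of sets $U_s$, indexed by the powers of two $1\le s<2\mu(V)$, such that

$$\mu(U_s)\le rs\ \text{ for all }s,\qquad\mu(P_i\cap U_{s_i})\ge\tfrac34\mu_i\ \text{ for all }i.$$

▶ **Lemma 5.1.** *Let $r\ge k'$ and $\eta\triangleq\sqrt{\rho\ln4r}\le1$. Given $k'$, $\rho$ and an $r$-locator, one can compute a list of partitions of $V$ in time polynomial in $\mu(V)$ and $r$. With high probability one of them has $k'$ blocks, each of conductance $O(\eta)$ and of volume at least $c_1\min_i\mu_i$. Here $c_1>0$ is an absolute constant.*

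We first show that this lemma implies Theorem 2.5.

### 5.1 Proof of Theorem 2.5

Let $J=Kk^2$ for a large absolute integer $K$. We may assume $\rho\ln16J\le1$, since otherwise every $k$-way partition has the required conductance.

*Case 1: fewer than $J$ eigenvalues are at most $16\rho$.* Let $F'$ and $\Pi'$ be the embedding and the projection defined by these eigenvalues. Put $U_s=\{u:|F'(u)|^2\ge1/(4s)\}$. Since $\sum_ud_u|F'(u)|^2\le J$, we have $\mu(U_s)\le4Js$. For an optimal block $P_i$ and $u\notin U_{s_i}$, we have $|(\Pi'1_{P_i})(u)|\le|F'(u)|\sqrt{\mu_i}<1/2$. Hence

$$\tfrac14\mu(P_i\setminus U_{s_i})\le\|(I-\Pi')1_{P_i}\|^2\le\frac{\partial P_i}{16\rho}\le\frac{\mu_i}{16}.$$

The sets $U_s$ thus form a $4J$-locator, and Lemma 5.1 applies with $k'=k$.

*Case 2: $\lambda_J\le16\rho$.* In an optimal partition, merge all blocks of volume less than $\mu(V)/k$ into the largest block. Guess the number $k'$ of remaining blocks. This partition has a $k$-locator: take $U_s=V$ for $s\ge\mu(V)/k$, and $U_s=\emptyset$ otherwise. Lemma 5.1 gives a partition into $k'$ blocks of conductance $O(\sqrt{\rho\ln k})$ and volume at least $c_1\mu(V)/k$.

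By [10, 13], one can find $\Omega(J)$ disjoint nonempty sets of conductance $O(\sqrt{\lambda_J\ln J})$ in randomized polynomial time. This conductance is $O(\sqrt{\rho\ln k})$. If $K$ is large, the $k$ smallest of these sets have total volume at most $c_1\mu(V)/(2k)$. Make $k-k'$ of them new blocks, and delete their vertices from the old blocks. Each old block keeps half of its volume, and its boundary grows by $O(\sqrt{\rho\ln k})$ times its volume.

In both cases we return the best $k$-way partition over all guesses and list entries. ◀

### 5.2 Proof of Lemma 5.1

The aim is to find $k'$ disjoint sets of conductance $O(\eta)$ whose volumes are large enough for Theorem 2.4. We collect stable sets in order of increasing size. As in [11], one stability threshold is used throughout.

▶ **Lemma 5.2.** *There is an absolute integer $D$ for which one can compute a family $\mathcal C$ of disjoint $O(\eta)$-stable sets with the following property. For every $i$, the members of volume at most $D\mu_i$ cover volume at least $2\mu_i/D$ of $P_i$.*

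*Proof.* Run phases $s=1,2,4,\dots$. Let $R$ be the set of vertices not yet covered, and stop if it is empty. Let $H$ be $G[R]$ with loops added so that $u$ has degree $d_u+\lceil1/\eta\rceil e(\{u\},V\setminus R)$. Apply Lemma 2.3 to $H$ with

$$M=5s,\qquad\sigma=\rho,\qquad t=\frac1{4r},\qquad p_u=\frac{d_u}{rs}\,1_{U_s}(u).$$

If the procedure declines, the phase ends.

Otherwise extend its output $f$ by zero. In $G$, we have $\|f\|^2\ge2s$ and $\mu(\operatorname{supp}f)=O(s)$. Applying (2) in $H$ gives

$$\sum_{\{u,v\}\in E}|f(u)^2-f(v)^2|\le2\|f\|_H\sqrt{\mathcal E_H(f)}+\eta\|f\|_H^2=O(\eta s),$$

where the second term accounts for the edges leaving $R$. So some nonempty level set of $f^2$ has conductance at most $b\eta$, for an absolute constant $b\ge2$. Put $\tau=2b\eta$. By Lemma 2.2(3), $\mathrm{St}_\tau(\operatorname{supp}f)$ is nonempty. Add it to $\mathcal C$, update $R$, and continue the phase.

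Suppose that less than a fraction $1/(2b)\le1/4$ of the volume of $P_i$ is covered when phase $s=s_i$ ends. Let $Q=P_i\cap R$. Lemma 2.2(2) gives $\partial Q\le(\rho+\eta)\mu_i\le2\eta\mu_i$. As $\lceil1/\eta\rceil\le2/\eta$, it follows that $\mu_H(Q)\le5\mu_i\le M$. Also $\partial_HQ\le\partial P_i\le\rho M$. Finally, $s/4\le\mu(Q\cap U_s)\le s$, that is, $t\le p(Q)\le4t$. So the procedure would not have declined, a contradiction.

All sets found up to this point have volume $O(s_i)=O(\mu_i)$, which proves the lemma. ◀

Several blocks may rely on the same member of $\mathcal C$, so the members have to be split. Put $\sigma=\min\{1,D\rho\}$ and $q=8D^2+1$. For $C\in\mathcal C$, call a nonempty set $X\subseteq C$ *cheap* if $e(X,C\setminus X)\le\sigma\mu(X)$.

▶ **Lemma 5.3.** *For each $C\in\mathcal C$ one can compute disjoint pieces $T_1,T_2,\ldots\subseteq C$ of conductance $O(\eta)$ with the following property. If $C$ has $j\le q$ disjoint cheap subsets, each of volume at least $v$, then $T_j$ exists and $\mu(T_j)=\Omega(v)$.*

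*Proof.* We use the usual recursive search for a balanced sparse cut (cf. [7, 22]). Given $T\subseteq C$, start with $W=T$. Let $G\{W\}$ denote $G[W]$ with loops that restore the original degrees. While $\mu(W)>\frac34\mu(T)$, $|W|\ge2$ and $\lambda_2(G\{W\})<8q\sigma$, Cheeger's inequality provides a nonempty $Z\subseteq W$ with $\mu(Z)\le\mu(W)/2$ and $e(Z,W\setminus Z)\le4\sqrt{q\sigma}\,\mu(Z)$. Remove $Z$ from $W$. At the end, $Y=T\setminus W$ satisfies

$$e(Y,W)\le4\sqrt{q\sigma}\,\mu(Y)\qquad\text{and}\qquad\mu(W)\ge\tfrac38\mu(T).\tag{5}$$

Moreover, for every $X'\subseteq T$,

$$\mu(X')\le\mu(T)/2\ \text{ and }\ e(X',T\setminus X')\le q\sigma\mu(X')\quad\Longrightarrow\quad\mu(Y)\ge\mu(X')/2.\tag{6}$$

This is clear if $\mu(W)\le\frac34\mu(T)$. Otherwise $\mu(W\setminus X')\ge\mu(W)/3$, and the spectral gap of $G\{W\}$ gives $8q\sigma\mu(X'\cap W)/3\le q\sigma\mu(X')$. Then at most $3/8$ of the volume of $X'$ lies in $W$.

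We build the pieces one at a time. Start with $T_1=C$, which is $\tau_1$-stable for some $\tau_1$ with $\sqrt\sigma\le\tau_1=O(\eta)$. Suppose $j<q$ and we have disjoint nonempty $\tau_j$-stable sets $T_1,\dots,T_j$ with union $U$. Put $\tau_{j+1}=30q\tau_j$ and $\mathrm{St}=\mathrm{St}_{\tau_{j+1}}$. There are $j+1$ options:

- Take $T_{j+1}=\mathrm{St}(C\setminus U)$.
- For one $l\le j$, split $T_l$ into $Y$ and $W$ as above, replace $T_l$ by $\mathrm{St}(W)$, and take $T_{j+1}=\mathrm{St}(Y)$.

Choose the option with the largest $\mu(T_{j+1})$. If this is zero, stop without making a change.

By (5) and Lemma 2.2(1), the boundaries of $Y$ and $W$ are at most $\tau_j+14\sqrt{q\sigma}\le\tau_{j+1}/2$ times their volumes. So $\mathrm{St}$ keeps half of each, and an existing piece keeps at least $3/16$ of its volume in each step.

Now take $j+1$ disjoint cheap sets of volume at least $v$. One of them, $X$, contains at most half of the volume of each $T_l$. Lemma 2.2(1) for $C$ gives $\partial X\le3\tau_1\mu(X)$. One of the sets $X\setminus U,\ X\cap T_1,\dots,X\cap T_j$ has volume at least $\mu(X)/q$.

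- If it is $X\setminus U$, then Lemma 2.2(2) gives $\phi(X\setminus U)\le4q\tau_j$, and Lemma 2.2(3) applies to the first option.
- If it is $X\cap T_l$, then (6) applies to it.

In both cases $\mu(T_{j+1})\ge v/(4q)$. Since $q$ is a constant, the lemma follows. ◀

▶ **Lemma 5.4.** *The pieces of all members of $\mathcal C$ can be divided into $k'$ groups, the $i$-th of total volume $\Omega(\mu_i)$.*

*Proof.* A *share* of $i$ is a cheap set $P_i\cap C$, where $C\in\mathcal C$ and $\mu(C)\le D\mu_i$. The intersections $P_i\cap C$ that are not cheap have total volume at most $\partial P_i/(D\rho)\le\mu_i/D$. By Lemma 5.2, the shares of $i$ have total volume at least $\mu_i/D$.

A share in $C$ is *small* if its volume is less than $\mu(C)/(8D^2)$, and *large* otherwise. Merge the small shares in $C$ into *bundles* of volume at most $\mu(C)/(4D^2)$, all but one of volume at least $\mu(C)/(8D^2)$. The large shares and bundles in $C$ are at most $q$ disjoint cheap sets. Sort them by decreasing volume and match the $j$-th with $T_j$. By Lemma 5.3 this loses only a constant factor in volume. It thus suffices to distribute the large shares and the bundles.

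If the large shares of $i$ have volume at least $\mu_i/(2D)$, give them to $i$. For every other index $i$, the small shares have volume at least $\mu_i/(2D)$ and lie in bundles of volume at most $\mu_i/(4D)$.

Serve these other indices in order of increasing $\mu_i$. Index $i$ takes unused bundles of volume at most $\mu_i/(4D)$ until it holds $\mu_i/(4D)$. It therefore takes at most $\mu_i/(2D)$. The bundles within this size limit contain the small shares of $i$ and of all indices served earlier. Each earlier index took no more volume than its small shares contributed, so enough remains for $i$. ◀

**Proof of Lemma 5.1.** Assume $\mu_1\ge\dots\ge\mu_{k'}$. We guess a rounded volume profile, as is common in ordered optimization [5]. Let $\beta(i)=\min\{k',2^{\lceil\log_2i\rceil}\}$, and let $m_i$ be $\mu_{\beta(i)}$ rounded down to a power of two. The profile is determined by a monotone sequence of at most $\log_2k'+2$ integers in $[0,\log_2\mu(V)]$. So there are at most $4k'\mu(V)$ choices. Note that $i\le\beta(i)\le2i-1$ and $\mu_{k'}/2\le m_i\le\mu_i$.

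Dividing the pieces into groups $B_i$ so as to maximize $\min_i\mu(B_i)/m_i$ is the machine covering problem on related machines. It has a polynomial-time approximation scheme [2]. By Lemma 5.4, we obtain disjoint sets $B_i$ of volume $\Omega(m_i)$ and conductance $O(\eta)$. Lemma 2.2(3) turns them into disjoint $O(\eta)$-stable sets $C_i$ of volume $\Omega(m_i)$. Let $U$ be the union of the $C_i$.

Put $Q_i=P_{2i-1}\cup P_{2i}$, where $P_j=\emptyset$ for $j>k'$. These sets partition $V$, and they satisfy $\mu(Q_i)\le4m_i$ and $\partial Q_i\le4\rho m_i$. Theorem 2.4 gives a partition $(Q_i')$ of $V$ with $\mu(Q_i')=O(m_i)$ and $\partial Q_i'=O(\eta m_i)$. Let $A_i=C_i\cup(Q_i'\setminus U)$. Then $\mu(A_i)\ge\mu(C_i)=\Omega(m_i)$, and by Lemma 2.2,

$$\partial A_i\le\partial C_i+\partial Q_i'+O(\eta)\mu(Q_i')=O(\eta)\,\mu(C_i).\qquad◀$$

## 6 The Proof of Part (c) of Theorem 1.2

Let $X,Y$ be standard Gaussians with correlation $1-\varepsilon/2$. For $x\in(0,1/2]$, choose $t\ge0$ with $\Pr[X\ge t]=x$, and put $\Gamma(x)=\Pr[X\ge t>Y]$. We use the following result of Raghavendra, Steurer and Tulsiani.

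▶ **Theorem 6.1** ([20, Theorem 3.5]). *Let $k\ge2$, let $\varepsilon>0$ be below an absolute constant, and let $\gamma>0$. For a weighted graph $H$ of total volume $\nu$, it is SSE-hard to distinguish the following cases.*

- **Yes:** *$V(H)$ has a partition into sets $S_1,\dots,S_k$ of volume $\nu/k$ and conductance at most $2\varepsilon$.*
- **No:** *Every set $S$ of volume $x\nu$, with $0<x\le1/2$, has $\partial_HS\ge(\Gamma(x)-\gamma)\nu$.*

We first estimate $\Gamma$. Write $Y=(1-\varepsilon/2)X+sZ$, where $Z$ is an independent standard Gaussian and $s\ge\sqrt{\varepsilon/2}$. If $t\le X<t+s$ and $Z\le-1$, then $Y<t$. The Gaussian hazard rate on $[t,\infty)$ is at least $(1+t)/3$, and $\ln(1/x)=O((1+t)^2)$. Therefore

$$\Gamma(x)\ge0.15\,x\big(1-e^{-s(1+t)/3}\big)=\Omega\big(x\min\{1,\sqrt{\varepsilon\ln(1/x)}\}\big).$$

The last expression increases on $(0,1/2]$. With $\theta\triangleq\min\{1,\sqrt{\varepsilon\ln k}\}$, we get $\Gamma(x)=\Omega(\theta/k)$ for $x\in[1/(2k),1/2]$.

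The assumption in (c) implies $\lambda<c$. Choose $\varepsilon\in[2\lambda,4\lambda]$ with $1/\varepsilon$ an integer, and let $\gamma$ be a small multiple of $\theta/k$. Scale $H$ so that its volume is a large constant times $|V(H)|^2$, and round all weights up to multiples of $k/\varepsilon$. This changes every volume and boundary by an arbitrarily small constant fraction of the total volume. Thus $H$ becomes a multigraph of polynomial volume $\nu$ such that:

- in the Yes case, $\mu_H(S_i)\le2\nu/k$ and $\partial_HS_i\le3\varepsilon\nu/k$ for all $i$;
- in the No case, $\partial_HS=\Omega(\theta\nu/k)$ whenever $\nu/k\le\mu_H(S)\le\nu/3$.

We attach terminals as in [3, Section 5]. Form $G$ by adding vertices $t_1,\dots,t_k$, each with $B=3\lceil\Upsilon_1\rceil\nu$ loops. Join each $v\in V(H)$ to each terminal by $\varepsilon d_H(v)/k$ parallel edges.

*The promise holds in both cases.* Every function that vanishes on the terminals has $\mathcal E(f)\ge\frac{\varepsilon}{1+\varepsilon}\|f\|^2$. Hence $\lambda_{k+1}\ge\varepsilon/2\ge\lambda$, and every nonempty set without a terminal has conductance at least $\varepsilon/2$. Putting all of $V(H)$ with $t_1$ shows $\hat\rho\le\varepsilon\nu/B\le\varepsilon/3$. So $\Upsilon\ge B/(2\nu)\ge\Upsilon_1$. It also follows that every block of an optimal partition contains exactly one terminal, and hence has volume between $B$ and $2B$.

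*Yes case.* The block $S_i\cup\{t_i\}$ has boundary at most $(3+2+1)\varepsilon\nu/k$. Hence $\hat\rho\le6\varepsilon\nu/(kB)$.

*No case.* Some block of an optimal partition meets $V(H)$ in a set $S$ with $\mu_H(S)\ge\nu/k$. If $\mu_H(S)>\nu/3$, then at least $\varepsilon\nu/6$ edges join $S$ to the other terminals. Otherwise $\partial_HS=\Omega(\theta\nu/k)$. Hence $\hat\rho=\Omega(\min\{\varepsilon,\theta/k\}\,\nu/B)$.

The ratio of the two bounds is $\Omega(\min\{k,\theta/\varepsilon\})=\Omega(\min\{k,\kappa(k,\lambda)\})$, which proves part (c). ◀

## References

[1] R. Andersen, K. Lang. An algorithm for improving graph partitions. SODA 2008.

[2] Y. Azar, L. Epstein. Approximation schemes for covering and scheduling in related machines. APPROX 1998.

[3] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. FOCS 2011; arXiv:1110.4319.

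[4] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.

[5] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.

[6] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. SIAM J. Comput., 1994.

[7] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. J. ACM, 2004.

[8] P. Kolev, K. Mehlhorn. A note on spectral clustering. ESA 2016.

[9] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. STOC 2013.

[10] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.

[11] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

[12] A. Louis, K. Makarychev. Approximation algorithm for sparsest k-partitioning. SODA 2014.

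[13] A. Louis, P. Raghavendra, P. Tetali, S. Vempala. Many sparse cuts via higher eigenvalues. STOC 2012.

[14] P. Macgregor, H. Sun. A tighter analysis of spectral clustering, and beyond. ICML 2022.

[15] K. Makarychev, Y. Makarychev. Nonuniform graph partitioning with unrelated weights. ICALP 2014.

[16] T. Mizutani. Improved analysis of spectral algorithm for clustering. Optimization Letters, 2021; arXiv:1912.02997.

[17] R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! COLT 2015.

[18] P. Raghavendra, D. Steurer. Graph expansion and the Unique Games Conjecture. STOC 2010.

[19] P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. STOC 2010.

[20] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012; arXiv:1011.2586.

[21] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. SODA 2016; arXiv:1503.00827.

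[22] D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. SIAM J. Comput., 2013.

[23] Z. Svitkina, É. Tardos. Min-max multiway cut. APPROX 2004.
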